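# Fisher's Problem of the Nile via Slice-Wise Unlearning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a statistic forget the parameter of a model exactly and still retain everything that the maximum likelihood estimator discards? This question underlies Fisher's problem of the Nile (1936). For curved exponential families with polynomial constraints, even the existence of a nonconstant ancillary function of the minimal sufficient statistic has been open in general. We solve the problem for such families with continuous densities. At every sample size there is an exact, nonrandomized ancillary that, together with the maximum likelihood estimator, determines the sufficient statistic. Under the usual saddlepoint condition, it can be chosen exactly standard normal and asymptotically equivalent to the classical approximate ancillary. The construction resembles the slice-wise transport used by Xu and Strohmer for feature unlearning. It covers the normal correlation model and the Behrens–Fisher problem. An example shows that algebraic models cannot be replaced by analytic ones.

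## 1 Introduction

When the maximum likelihood estimator (MLE) is not sufficient, reporting it alone loses information. Fisher proposed to recover the loss by conditioning on an *ancillary* statistic, one whose law does not depend on the parameter. He posed the existence question as a parable [10]. The fertility of a village's land depends on the height of the Nile, and the land must be divided so that each household receives a prescribed share of the harvest at every height.

There are two tasks here:

- **Exact ancillarity (dividing the land).** Partition the range of the sufficient statistic into sets whose probabilities are prescribed and free of the parameter. For standard bivariate normal pairs with unknown correlation, each marginal sample is ancillary [3], but neither is a function of the minimal sufficient statistic.
- **Ancillary complements (recovering the loss).** Find an ancillary that, together with the MLE, determines the sufficient statistic. Transformation models have such complements. Elsewhere, conditional inference usually relies on approximate ones [11].

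**Problem statement.**

> *Given the sufficient statistic $X$ of a curved exponential family and the MLE $\hat\theta$, is there a statistic $A=f(X)$ whose law is free of $\theta$ and for which $\sigma(A,\hat\theta)=\sigma(X)$?*

Our question is motivated by the analytic solution of feature unlearning by Xu and Strohmer [20]. To remove an observed feature $Z$ from $X$, they apply an invertible transport map on each slice $\{Z=z\}$. The output $\bar X$ is independent of $Z$, yet $\sigma(\bar X,Z)=\sigma(X,Z)$, because the slice label tells us which map to invert.

In our problem the feature is the unobserved parameter, so we slice along the estimator. The conditional laws on these slices still depend on $\theta$. We therefore use rules that vary rapidly from slice to slice, which makes the output nearly ancillary, and use the polynomial constraint to cancel the remaining dependence.

### 1.1 Paper organization and contribution

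- **A general existence theorem.** If all likelihoods solve a common linear differential equation, every noncharacteristic statistic has an exact ancillary complement (Theorem 4.1). This solves Fisher's division problem for every continuous exponential family with a polynomial constraint (Corollary 4.1).
- **A complement to the MLE.** In every algebraic curved family whose MLE exists almost surely, the MLE has an exact ancillary complement (Theorem 4.2).
- **Agreement with asymptotic theory.** The complement can be exactly normal at each sample size and differ from the studentized residual by $o_P(1)$ (Theorem 4.3).

**Organization.** Section 2 gives the definitions and a counterexample for analytic models. Section 3 sets up the construction, Section 4 proves the theorems, and Section 5 treats examples. The lemmas are proved in the appendices.

### 1.2 Related work

**The Nile problem.** For finitely many atomless laws, the division exists by Lyapunov's convexity theorem; see Neyman [15] and Dvoretzky, Wald and Wolfowitz [8]. That theorem fails for infinite families. Kagan and Malinovsky [12] discuss the problem for curved exponential families with polynomial constraints and record the existence of ancillary subalgebras as open. We know of no later solution.

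**Similar tests.** Wijsman [19] used differential operators to produce unbiased estimators of zero, and hence *randomized* similar tests. Linnik [13] developed this theory extensively. Our correction step is Wijsman's device. Linnik, Romanovskii and Sudakov [14] obtained nonrandomized invariant similar tests for the Behrens–Fisher problem with sample sizes of opposite parity. Our results remove randomization for the whole algebraic class and also provide a complement.

**Approximate ancillaries.** Efron and Hinkley [9] and Barndorff-Nielsen [1] introduced the standard approximate ancillaries for curved families. Theorem 4.3 gives an exact statistic with the same first-order behavior.

**Independent complements and oscillation.** Independent complements of an observed variable go back to Rokhlin [17], and [20] constructs one from the Wasserstein barycenter. Combining fast oscillations with Baire's theorem is a standard method for differential inclusions; see [6]. The operator in Lemma 4.3 is Stein's [18].

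### 1.3 Tools and notation

**Probability.** The sample space $\mathcal X\subset\mathbb R^k$ is open, and each $P_\theta$ has a positive density $p_\theta$ on it. Statistics are Borel functions of $X\sim P_\theta$. Equalities of sigma-algebras hold modulo Lebesgue null sets. We fix one member $\mu=P_{\theta_0}$ of the family.

**Differential operators.** Write $\mathbb T=\mathbb R/\mathbb Z$. An operator $L=\sum_{|\alpha|\le m}a_\alpha(x)\partial^\alpha$ with smooth real coefficients has formal adjoint $L^*$ and principal symbol $\ell(x,\xi)=\sum_{|\alpha|=m}a_\alpha(x)\xi^\alpha$. The homogeneous part of highest degree of a nonzero polynomial $Q$ is $Q^{\rm top}$.

## 2 Ancillarity Principles, Definitions, & Justifications

### 2.1 Ancillary complements

Fisher's requirement can be read as an unlearning principle:

> *The statistic should reveal nothing about the parameter by itself, and should restore the data once the estimate is supplied.*

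**Definition 2.1 (Ancillary complement).** A statistic $A$ is *ancillary* if it has the same law under every $P_\theta$. It is an *ancillary complement* of a statistic $S$ if, in addition, $\sigma(A,S)=\sigma(X)$.

If the parameter $Z$ is drawn from any prior, such an $A$ has $I(A;Z)=0$, while $I(Y;A,S)=I(Y;X)$ for every target $Y$. This is exact unlearning with maximal lifted utility, as in [20], with $S$ as the slice label.

### 2.2 Algebraic exponential families

A *continuous exponential family* has densities

$$
p_\theta(x)=h(x)\exp\{\eta(\theta)\cdot x-\psi(\eta(\theta))\},\qquad x\in\mathcal X,
$$

where $h$ is continuous and positive, and $\eta(\theta)$ lies in the interior $\mathcal H$ of the natural parameter space. Here $X$ is the canonical statistic of the whole sample. It is minimal sufficient when $\eta(\Theta)$ lies in no affine hyperplane.

**Definition 2.2 (Algebraic curved family; compare [7]).** Let $\Theta\subset\mathbb R^p$ be open and connected, and let $\eta$ be a real-analytic embedding. The family is *algebraic* if $\eta(\Theta)$ lies in a real algebraic set of dimension $p$. It is *curved* if $\eta(\Theta)$ lies in no affine subspace of dimension $p$.

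Every rational embedding gives an algebraic family [4, §2.8].

### 2.3 Why analyticity is not enough

The following familiar continuation argument shows that some structure is needed.

**Proposition 2.1 (An analytic family without ancillaries).** *Let $X\sim N(\eta(\theta),I_2)$, where $\eta(\theta)=(\cos\theta,\cos(\sqrt2\,\theta))$ and $1<\theta<2$. Every ancillary event has probability zero or one.*

*Proof.* For a Borel set $C$, the function $F(\eta)=P(N(\eta,I_2)\in C)$ is real analytic. If $F(\eta(\theta))$ is constant on $(1,2)$, it is constant for all real $\theta$. The extended curve is dense in $[-1,1]^2$, so $F$ is constant on that square. Completeness of the full normal location family makes $1_C$ constant almost everywhere. ∎

## 3 Slice-Wise Unlearning Framework

### 3.1 A differential constraint

We work under the following assumption on the family and on a slicing statistic $s$.

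**Assumption (D).** The densities are $p_\theta=h\,u_\theta$, with $h$ positive and continuous and $u_\theta$ positive and smooth. There are an operator $L$ of order $m\ge1$ and a smooth function $s:\mathcal X\to\mathbb R$ such that

$$
Lu_\theta=0\quad\text{for all }\theta,\qquad \ell(x,\nabla s(x))\ne0\quad\text{for all }x.
$$

The second condition says that $s$ is *noncharacteristic*. It implies $\nabla s\neq0$. By the first condition, every $g\in C_c^\infty(\mathcal X)$ satisfies

$$
E_\theta[h^{-1}L^*g]=\int g\,Lu_\theta\,dx=0\qquad\text{for all }\theta. \tag{1}
$$

### 3.2 Randomized ancillaries

Fix a finite set $\mathcal J$ and a probability vector $\nu$ on it with positive entries. Our outputs consist of a label in $\mathcal J$ followed by infinitely many signs. The words of *depth* $r\ge0$ form the set $E_r=\mathcal J\times\{+,-\}^r$. A word $w\in E_r$ with label $j$ has weight $\nu(w)=2^{-r}\nu_j$.

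**Definition 3.1 (Randomized and tame ancillaries).** A *randomized ancillary* is a family $K=(K_w)$ of nonnegative functions in $L^\infty(\mathcal X)$, indexed by all words, such that

$$
\sum_{j\in\mathcal J}K_j=1,\qquad K_w=K_{w+}+K_{w-},\qquad E_\theta K_w=\nu(w)\quad\text{for all }\theta.
$$

It is *tame of depth $r$* if $K_w$ is continuous and strictly positive for $w\in E_r$, and $K_{w\pm}=K_w/2$ for all words $w$ of depth at least $r$.

Thus $K_w(x)$ is the probability that the output begins with $w$ when $X=x$. A tame ancillary of depth $r$ is also tame of every larger depth.

Give each coordinate the weak-* topology. The randomized ancillaries form a closed subset of a countable product of weak-* unit balls, so they form a compact metrizable space. Let $\mathcal K$ be the closure of the tame ancillaries. It is nonempty, since $K_w\equiv\nu(w)$ is tame.

### 3.3 Rules that vary across slices

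On the slice $\{s=t\}$ we will use a rule indexed by the phase $y=Nt \bmod 1$, with $N$ large. Both lemmas below assume (D).

**Lemma 3.1 (Averaging across slices).** *For $f\in L^1(\mathcal X)$ and bounded continuous $\Phi$ on $\mathcal X\times\mathbb T$,*

$$
\int f(x)\Phi(x,Ns(x))\,dx\longrightarrow\int f(x)\int_{\mathbb T}\Phi(x,y)\,dy\,dx\qquad(N\to\infty).
$$

**Lemma 3.2 (Slice-wise rules can be made exact).** *Let $K$ be tame of depth $r$. Let $\kappa_w$, $w\in E_r$, be strictly positive continuous functions on $\mathcal X\times\mathbb T$ with*

$$
\sum_w\kappa_w=1,\qquad \int_{\mathbb T}\kappa_w(x,y)\,dy=K_w(x).
$$

*Suppose that $\kappa_w(x,y)=K_w(x)$ for $x$ outside a compact subset of $\mathcal X$. Then for large $N$ there are tame ancillaries $K^N$ of depth $r$ such that $K^N\to K$ in $\mathcal K$ and*

$$
\max_{w\in E_r}\sup_x|K^N_w(x)-\kappa_w(x,Ns(x))|\longrightarrow0.
$$

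The proofs are in Appendix A.

## 4 Theoretical Guarantees

### 4.1 Exact ancillary complements

**Theorem 4.1 (Differential constraint ⇒ ancillary complement).** *Assume (D). Let $K_j$, $j\in\mathcal J$, be positive continuous functions with sum one and with $E_\theta K_j=\nu_j$ for all $\theta$. There are statistics $(B_i,U_i)$, $i\ge1$, such that:*

1. *$(B_i,U_i)$ has law $\nu\otimes\mathrm{Unif}[0,1]$ under every $P_\theta$;*
2. *$\sigma(B_i,U_i,s)=\sigma(X)$;*
3. *for each $j$, $1\{B_i=j\}\to K_j$ weak-\* as $i\to\infty$.*

*In particular, taking a single label, $s$ has a uniformly distributed ancillary complement.*

*Proof.* We show that a generic element of $\mathcal K$ is nonrandomized and complements $s$.

*Step 1 (removing randomization).* For a word $v$, put

$$
D_v(K)=\int K_v(1-K_v)\,d\mu.
$$

The $L^2(\mu)$ norm is weakly lower semicontinuous, so $\{D_v<\varepsilon\}$ is open in $\mathcal K$. We claim that it is dense.

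Take a tame $K$, of depth $r$ at least that of $v$. Divide $[0,1)$ into consecutive intervals $I_w(x)$ of lengths $K_w(x)$, with $w\in E_r$ in lexicographic order. This is the monotone transport from the uniform law to $(K_w(x))_w$. Given $0<\delta<1/2$, choose $\chi\in C_c(\mathcal X)$ with $0\le\chi<1$ and $\int(1-\chi)\,d\mu<\delta$. Set

$$
\kappa_w(x,y)=(1-\chi(x))K_w(x)+\frac{\chi(x)}{2\delta}\int_{-\delta}^{\delta}1_{I_w(x)}\big((y+t)\bmod1\big)\,dt.
$$

The endpoints of the intervals are continuous in $x$, so Lemma 3.2 applies and gives $K^N\to K$.

Let $\kappa_v$ be the sum of $\kappa_w$ over the extensions $w$ of $v$. Their intervals join into a single interval. Unless $y$ is within $\delta$ of one of its two endpoints, we have $\kappa_v(1-\kappa_v)\le1-\chi$. Lemma 3.1 therefore gives $\lim_N D_v(K^N)\le5\delta$. Taking $5\delta<\varepsilon$ proves the claim.

*Step 2 (making the lifted output invertible).* For a Borel set $C\subset\mathcal X$, let $e_C=2\cdot1_C-1$ and

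$$
M_C(K)=\sup_{r,\zeta}\ \sum_{w\in E_r}\int e_C(x)\,\zeta(w,s(x))\,K_w(x)\,d\mu(x).
$$

The supremum is over $r\ge0$ and Borel decoders $\zeta:E_r\times\mathbb R\to\{-1,1\}$. We have $M_C\le1$. As a supremum of continuous functions, $M_C$ is lower semicontinuous, so $\{M_C>1-\varepsilon\}$ is open. We claim that it too is dense.

Take $K$ tame of depth $r$. Choose $a\in C_c(\mathcal X)$ with $|a|<1$ and $\int a\,e_C\,d\mu>1-\delta$. Choose $G\in C(\mathbb T)$ with $|G|\le1$, $\int G=0$ and $\int|G|>1-\delta$. Apply Lemma 3.2 at depth $r+1$ to

$$
\kappa_{w\pm}(x,y)=\tfrac12K_w(x)\big(1\pm a(x)G(y)\big),\qquad w\in E_r.
$$

The new sign is approximately $e_C(x)$, flipped or not according to the slice. Knowing the slice, we undo the flip with the decoder $\zeta(w\pm,t)=\pm\operatorname{sgn}G(Nt)$, where $\operatorname{sgn}0=1$. This gives

$$
M_C(K^N)\ge\int e_C\,a\,|G(Ns)|\,d\mu-o(1).
$$

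By Lemma 3.1, the right side has limit greater than $(1-\delta)^2$. Since $K^N\to K$ and $\delta$ is arbitrary, the claim follows.

*Step 3 (Baire's theorem).* Let $\mathcal C$ be a countable family generating the Borel sets of $\mathcal X$. By Steps 1 and 2, a dense set of $K'\in\mathcal K$ satisfies $D_v(K')=0$ for every word $v$ and $M_C(K')=1$ for every $C\in\mathcal C$.

For such a $K'$, each $K'_w$ is an indicator almost everywhere. These indicators form nested partitions. Hence there is a Borel map $x\mapsto(B,\epsilon_1,\epsilon_2,\ldots)$ for which $K'_w$ indicates that the output begins with $w$.

Since $E_\theta K'_w=\nu(w)$, the label has law $\nu$ and the signs are fair, independent of each other and of the label, under every $P_\theta$. Put $U=\sum_{l\ge1}2^{-l}1\{\epsilon_l=+\}$. Then $(B,U)$ satisfies assertion 1, and $U$ determines the signs almost surely.

The equality $M_C(K')=1$ says that $e_C$ is an $L^1(\mu)$ limit of functions of $(B,U,s)$. This proves assertion 2. Finally, the given functions $K_j$ define a tame ancillary of depth zero. Approximating it by elements $K'$ as above proves assertion 3. ∎

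**Corollary 4.1 (Dividing the land).** *Suppose that a nonzero polynomial $Q$ vanishes on the natural parameters of a continuous exponential family. Then some statistic $U=f(X)$ is uniform on $[0,1]$ under every $P_\theta$. Consequently, $\mathcal X$ can be divided in any prescribed proportions, simultaneously for all $\theta$.*

*Proof.* The operator $L=Q(\partial)$ annihilates $e^{\eta(\theta)\cdot x}$ and has principal symbol $Q^{\rm top}$. Choose $v$ with $Q^{\rm top}(v)\ne0$. Then (D) holds with $s(x)=v\cdot x$, and Theorem 4.1 gives $U$. The lots are preimages of intervals under $U$. ∎

### 4.2 A complement to the maximum likelihood estimator

To slice along the MLE, we must show that it is smooth almost everywhere and noncharacteristic. Write $\dot\eta(\theta)$ for the $k\times p$ Jacobian of $\eta$ and $T_\theta$ for its range.

**Lemma 4.1 (Regularity of the MLE).** *In an algebraic curved family, suppose that the likelihood attains its maximum for almost every $x$. The maximizer is then unique almost everywhere and has a smooth version $\hat\theta$ on an open set of full measure. On that set, $D\hat\theta(x)^\top$ maps $\mathbb R^p$ bijectively onto $T_{\hat\theta(x)}$.*

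**Lemma 4.2 (Curvature ⇒ a noncharacteristic direction).** *In an algebraic curved family, there is a nonzero polynomial $Q$ vanishing on $\eta(\Theta)$ such that, for almost every $\theta$, $Q^{\rm top}$ is not identically zero on $T_\theta$.*

See Appendices B.1 and B.2 for the proofs.

**Theorem 4.2 (The MLE has an exact ancillary complement).** *Consider an algebraic curved family whose likelihood attains its maximum for almost every $x$. There is a statistic $U=f(X)$, uniform on $[0,1]$ under every $P_\theta$, such that*

$$
\sigma(U,\hat\theta)=\sigma(X).
$$

*More precisely, (D) holds on an open set of full measure with $s=v\cdot\hat\theta$ for some $v\in\mathbb R^p$.*

*Proof.* Take $Q$ from Lemma 4.2 and let $L=Q(\partial)$. By Lemma 4.1, $\hat\theta$ is a submersion, so preimages of null sets are null. Therefore, for almost every $x$, the polynomial

$$
v\longmapsto Q^{\rm top}\big(D\hat\theta(x)^\top v\big)
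$$

is nonzero, and its zero set is null. By Fubini's theorem, there is a $v$ for which this expression is nonzero at almost every $x$. These points form an open set, on which (D) holds with $s=v\cdot\hat\theta$. Theorem 4.1 now gives $\sigma(X)=\sigma(U,s)\subset\sigma(U,\hat\theta)$. ∎

### 4.3 An exact version of the classical approximate ancillary

Ancillary complements are far from unique, so it matters whether one of them agrees with the statistic used in practice.

Let $X_n$ be the mean of the canonical statistics of $n$ independent observations. Suppose that $\nabla\psi:\mathcal H\to\mathcal X$ is a diffeomorphism. Its inverse is $\tilde\eta=\nabla\psi^*$, where $\psi^*$ is the convex conjugate of $\psi$.

**Assumption (S).** For $n\ge n_0$, $X_n$ has density $h_n(x)e^{n(\eta\cdot x-\psi(\eta))}$ on $\mathcal X$, with $h_n$ positive and continuous. There are constants $c_n>0$ and a smooth positive function $b$ such that, locally uniformly,

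$$
h_n(x)=c_n\,b(x)\,e^{-n\psi^*(x)}(1+o(1)).
$$

This is the usual saddlepoint approximation [2]. For normal samples, and for gamma samples of known shape, it holds with no error term.

Let $Q=(Q_1,\ldots,Q_d)$ be polynomials vanishing on $\eta(\Theta)$, with $DQ$ of rank $d$ there. On the open set $\mathcal O$ where $DQ(\tilde\eta(x))$ has rank $d$, define

$$
q=Q\circ\tilde\eta,\qquad \Gamma=(DQ)\circ\tilde\eta,\qquad W=(\Gamma\,\nabla^2\psi^*\,\Gamma^\top)^{-1/2},\qquad \rho=Wq.
$$

Set $\rho=0$ elsewhere. The *studentized residual* is $R_n=\sqrt n\,\rho(X_n)$.

Write $\tau(\theta)=\nabla\psi(\eta(\theta))$ and $\Sigma=\nabla^2\psi(\eta(\theta))$. At $\tau(\theta)$ we have $\rho=0$ and $D\rho=W\Gamma\Sigma^{-1}$. The central limit theorem and the delta method thus give $R_n\Rightarrow N(0,I_d)$, uniformly on compact subsets of $\Theta$.

**Remark 4.1 (The barycentric limit).** In the Gaussian limit $\xi\sim N(0,\Sigma)$, the MLE is equivalent to $Z=\dot\eta^\top\xi$. The conditional laws of $\xi$ given $Z$ are translates of each other, so transport to their barycenter gives $\bar\xi=\xi-E[\xi\mid Z]$. Since $\Gamma\dot\eta=0$, the limit of $R_n$ is $W\Gamma\Sigma^{-1}\bar\xi$. When $d=k-p$, this is the barycentric representation of [20] in whitened coordinates. Up to a choice of frame, it is also the first-order form of the ancillaries in [1, 9].

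**Lemma 4.3 (Exact centering of residual functions).** *Assume (S). Let $\chi\in C_c^\infty(\mathcal O)$, and let $F\in C_c^\infty(\mathbb R^d)$ have standard Gaussian mean zero. There are $z_n\in C_c(\mathcal X)$ with $E_\theta z_n(X_n)=0$ for all $\theta$ and*

$$
\sup_x\big|z_n(x)-\chi(x)F(\sqrt n\,\rho(x))\big|\longrightarrow0.
$$

The proof is in Appendix B.3.

**Theorem 4.3 (Exactly normal residuals).** *Assume (S) and the hypotheses of Theorem 4.2. For $n\ge n_0$, there are ancillary complements $A_n=f_n(X_n)$ of the MLE with law exactly $N(0,I_d)$ under every $P_\theta$, such that*

$$
\sup_{\theta\in\Theta'}P_\theta(|A_n-R_n|>\varepsilon)\longrightarrow0
$$

*for every compact $\Theta'\subset\Theta$ and every $\varepsilon>0$.*

*Proof.* First fix $\Theta'$ and $\varepsilon\in(0,1)$. Let $\gamma$ be standard Gaussian measure on $\mathbb R^d$.

*Step 1 (a randomized label).* Choose disjoint open cubes $C_1,\ldots,C_J$ of diameter at most $\varepsilon$ and nonzero functions $\beta_j\in C_c^\infty(C_j)$ with $0\le\beta_j<1$, such that $\beta=\sum_j\beta_j$ has $\int\beta\,d\gamma>1-\varepsilon$. For $j\ge1$, put

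$$
\nu_j=\int\beta_j\,d\gamma,\qquad \nu_0=1-\int\beta\,d\gamma,\qquad F_j=(1-\nu_0)\beta_j-\nu_j\beta.
$$

Then $0<\nu_0<\varepsilon$. The functions $F_j$ have Gaussian mean zero and sum to zero. Moreover,

$$
\nu_j+F_j=(1-\nu_0)\beta_j+\nu_j(1-\beta) \tag{2}
$$

is bounded away from zero.

Choose $\chi\in C_c^\infty(\mathcal O)$ with $0\le\chi\le1$ and $\chi=1$ near $\tau(\Theta')$. Let $z_{n,j}$ be given by Lemma 4.3 for $F_j$, and set $z_{n,0}=-\sum_{j\ge1}z_{n,j}$, which tends uniformly to zero. For large $n$, the functions $K_j=\nu_j+z_{n,j}$, $0\le j\le J$, are positive and continuous. They sum to one and have means exactly $\nu_j$. By (2), uniformly on $\Theta'$,

$$
\sum_{j\ge1}E_\theta\big[K_j1\{R_n\in C_j\}\big]\ge(1-\nu_0)E_\theta\beta(R_n)-o(1)=(1-\nu_0)^2-o(1).
$$

*Step 2 (a nonrandomized label).* Fix a large $n$. By Scheffé's lemma, the densities of $X_n$ with $\theta\in\Theta'$ form a compact subset of $L^1$. So do their products with $1\{R_n\in C_j\}$. Bounded weak-* convergence is uniform on compact subsets of $L^1$. Theorems 4.1 and 4.2 therefore give an ancillary complement $(B,U)$ of the MLE, with law $\nu\otimes\mathrm{Unif}[0,1]$, such that

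$$
\inf_{\theta\in\Theta'}\sum_{j\ge1}P_\theta(B=j,\ R_n\in C_j)\ge1-3\varepsilon. \tag{3}
$$

*Step 3 (transport to the normal law).* For $j\ge1$, choose a Borel set $C_j'\subset C_j$ with $\gamma(C'_j)=\nu_j$. Let $C'_0$ be the complement of their union. Atomless standard probability spaces are isomorphic modulo null sets [17], so there are isomorphisms $G_j$ from $[0,1]$ to $(C'_j,\gamma/\nu_j)$.

The statistic $A_n=G_B(U)$ has law $\gamma$ and generates the same sigma-algebra as $(B,U)$. By (3), $P_\theta(|A_n-R_n|>\varepsilon)\le3\varepsilon$ on $\Theta'$.

Finally, let $\varepsilon$ decrease to zero and $\Theta'$ run through a compact exhaustion of $\Theta$, both sufficiently slowly with $n$. For the finitely many remaining $n$, compose the statistic of Theorem 4.2 with an isomorphism onto $(\mathbb R^d,\gamma)$. ∎

## 5 Examples

### 5.1 The normal correlation coefficient

Let $(Y_i,Y_i')$, $1\le i\le n$, be independent normal pairs with zero means, unit variances and correlation $\theta\in(-1,1)$. The minimal sufficient statistic is

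$$
X_n=\frac1{4n}\Big(\sum_i(Y_i+Y_i')^2,\ \sum_i(Y_i-Y_i')^2\Big).
$$

Here $h_n(x)\propto(x_1x_2)^{n/2-1}$ on $(0,\infty)^2$, and $\eta(\theta)=(-1/(1+\theta),-1/(1-\theta))$. This curve lies on the hyperbola $Q=0$, where $Q=-2\eta_1\eta_2-\eta_1-\eta_2$. The likelihood tends to zero as $\theta\to\pm1$, so the MLE exists. Assumption (S) holds with $b=1/(x_1x_2)$.

Hence, for every $n\ge1$, the MLE has an exactly standard normal ancillary complement $A_n=f_n(X_n)$. These can be chosen so that

$$
A_n=\frac{\sum_i(Y_i^2+Y_i'^2)-2n}{2\sqrt{n(1+\hat\theta^2)}}+o_P(1).
$$

### 5.2 The Behrens–Fisher problem

Take two independent normal samples of sizes $n_1,n_2\ge2$, with a common unknown mean and separate unknown variances. The natural parameters of the sums and sums of squares satisfy $\eta_2\eta_3-\eta_1\eta_4=0$, and Theorem 4.2 applies.

For $n_1=n_2=n$, the residual $R_n$ differs from Welch's statistic by $o_P(1)$. By Theorem 4.3, the tests $\{|A_n|>z_{1-\alpha/2}\}$ are nested, nonrandomized functions of the sufficient statistic, with null rejection probability exactly $\alpha$ for all nuisance parameters. They are asymptotically equivalent to Welch's test under the null, and hence under contiguous alternatives.

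Variable coefficients in (D) also give invariant similar tests. Let $x_i$ be the centered sum of squares of sample $i$, divided by $n_i(\bar Y-\bar Y')^2$. The null density of $(x_1,x_2)$ is proportional to

$$
x_1^{(n_1-3)/2}x_2^{(n_2-3)/2}\Big(1+\frac{x_1}{\theta}+\frac{x_2}{1-\theta}\Big)^{-a},\qquad a=\frac{n_1+n_2-1}{2},
$$

where $\theta=\operatorname{Var}\bar Y/\operatorname{Var}(\bar Y-\bar Y')$. Direct differentiation shows that the last factor is annihilated by

$$
L=\partial_1\partial_2+(a+1+x_1\partial_1+x_2\partial_2)(\partial_1+\partial_2).
$$

For $s=x_1$, the symbol equals $x_1\ne0$. Theorem 4.1 thus gives nonrandomized, location- and scale-invariant similar tests of every level, without the parity condition of [14].

## Conclusion

Fisher's problem has an exact solution in every continuous algebraic curved family whose MLE exists. Invertible rules on the slices of the estimator retain the data, and the polynomial constraint allows their dependence on the parameter to be cancelled exactly. The theorems assert existence: the statistics are Borel functions, and we claim neither smoothness nor an efficient way to compute them.

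**Open problems.**

1. **Regularity.** How regular can an ancillary complement be? The nonexistence results for regular Behrens–Fisher tests in [13] suggest strong restrictions.
2. **Rates.** How fast can $A_n-R_n$ tend to zero?
3. **Transcendental models.** Which nonalgebraic analytic families admit ancillary complements?

## A Appendix: Supplementary material for Section 3

### A.1 Proof of Lemma 3.1

By approximation in $L^1$, we may assume that $f$ has compact support. By the Stone–Weierstrass theorem, it then suffices to treat $\Phi(x,y)=\phi(x)e^{2\pi i ly}$ with $\phi$ continuous and $l\in\mathbb Z$. The case $l=0$ is immediate.

Since $\nabla s\ne0$, the image of the finite measure $f\phi\,dx$ under $s$ is absolutely continuous. For $l\ne0$, the integral therefore tends to zero by the Riemann–Lebesgue lemma. ∎

### A.2 Proof of Lemma 3.2

Fix $w\in E_r$ and define

$$
F(x,y)=\frac{(-1)^m\,h(x)\,\big(\kappa_w(x,y)-K_w(x)\big)}{\ell(x,\nabla s(x))}.
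$$

This function is continuous, has compact support, and has mean zero in $y$. Mollification in $(x,y)$ gives smooth functions $F_\delta\to F$ uniformly. They have mean zero in $y$ and are supported in $C\times\mathbb T$ for a compact $C\subset\mathcal X$ independent of $w$ and of small $\delta$.

Taking mean-zero periodic antiderivatives $m$ times gives a smooth $G_\delta$, supported in $C\times\mathbb T$, with $\partial_y^mG_\delta=F_\delta$. Put $g(x)=N^{-m}G_\delta(x,Ns(x))$. In $L^*g$, the only terms of order one are those in which all $m$ derivatives act through $Ns(x)$. Hence, uniformly in $x$,

$$
L^*g=(-1)^m\ell(x,\nabla s)\,F_\delta(x,Ns)+O_\delta(N^{-1}).
$$

Let $\delta\to0$ sufficiently slowly with $N$, and set $z_w^N=h^{-1}L^*g$. This function is continuous, is supported in $C$, and has mean zero under every $P_\theta$ by (1). Moreover,

$$
\sup_x\big|K_w(x)+z_w^N(x)-\kappa_w(x,Ns(x))\big|\longrightarrow0.
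$$

Use this construction for all words of $E_r$ except one. Define the last $z_w^N$ as minus the sum of the others; it satisfies the same estimate.

The functions $K_w^N=K_w+z_w^N$ sum to one and have the required means. They are positive for large $N$, because $\kappa_w$ has a positive minimum on $C\times\mathbb T$ and $K_w^N=K_w$ off $C$. They therefore define a tame ancillary of depth $r$. Lemma 3.1 gives $K^N\to K$. ∎

## B Appendix: Supplementary material for Section 4

### B.1 Proof of Lemma 4.1

Write $\lambda(\theta,x)=\eta(\theta)\cdot x-\psi(\eta(\theta))$ and $H=\nabla_\theta^2\lambda$. The derivative of $\nabla_\theta\lambda$ in $x$ is $\dot\eta^\top$, which is surjective. Thus $\{\nabla_\theta\lambda=0\}$ is a smooth $k$-dimensional manifold. Its projection to $x$ is singular exactly where $H$ is singular. By Sard's theorem, for almost every $x$, all critical points of the likelihood are nondegenerate.

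The convex function $\Lambda(x)=\sup_\theta\lambda(\theta,x)$ is finite almost everywhere on the open set $\mathcal X$. It is therefore finite throughout $\mathcal X$ and differentiable almost everywhere. Every maximizer $\theta_x$ satisfies $\eta(\theta_x)\in\partial\Lambda(x)$.

Let $x_*$ be a point at which the maximum is attained, $\Lambda$ is differentiable, and all critical points are nondegenerate. Almost every point has these properties. Injectivity of $\eta$ makes the maximizer $\theta_*$ unique. As $x\to x_*$, subgradients at $x$ converge to $\nabla\Lambda(x_*)$ [16, Corollary 24.5.1]. Since $\eta$ is an embedding, any maximizers $\theta_x$ converge to $\theta_*$.

By the implicit function theorem, all maximizers near $x_*$ therefore lie on one smooth branch of critical points, with

$$
D\hat\theta=-H^{-1}\dot\eta^\top.
$$

These local branches agree almost everywhere on their overlaps, hence everywhere on them. They define the required smooth version, and the formula gives the assertion about $D\hat\theta^\top$. ∎

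### B.2 Proof of Lemma 4.2

Let $\mathcal I$ be the ideal of polynomials vanishing on $\eta(\Theta)$. The restrictions of polynomials of degree at most $D$ to a $p$-dimensional algebraic set span a space of dimension $O(D^p)$ [5, Chapter 9]. Thus, for some constant $c$ and all $D\ge1$, at most $cD^p$ such polynomials are linearly independent modulo $\mathcal I$.

Suppose that $Q^{\rm top}$ vanishes on every $T_\theta$ for every nonzero $Q\in\mathcal I$. Let $T_1,\ldots,T_M$ be distinct tangent spaces. For $j\ne i$, choose a linear form vanishing on $T_j$ but not on $T_i$, and let $f_i$ be the product of these $M-1$ forms.

Choose $p$ linear forms that restrict to coordinates on $T_i$, and multiply $f_i$ by all monomials of degree at most $D-M+1$ in them. Over all $i$, this gives

$$
M\binom{D-M+1+p}{p}
$$

homogeneous polynomials of degree at most $D$. Restricting to each $T_i$ shows that they are linearly independent on $\bigcup_iT_i$.

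They are also independent modulo $\mathcal I$. Otherwise, the top-degree part of a nontrivial relation would be a nontrivial combination of them vanishing on that union.

Letting $D\to\infty$ gives $M\le c\,p!$. The continuous map $\theta\mapsto T_\theta$ thus takes finitely many values, and is constant because $\Theta$ is connected. Then $\eta(\Theta)$ lies in an affine subspace of dimension $p$, which contradicts curvature.

Hence, for some $Q\in\mathcal I$, a coefficient of the polynomial $v\mapsto Q^{\rm top}(\dot\eta(\theta)v)$ is a nonzero analytic function of $\theta$. Its zero set is null. ∎

### B.3 Proof of Lemma 4.3

Let $\varphi$ be the standard normal density on $\mathbb R^d$. The function $F\varphi$ is smooth, has compact support, and has integral zero. By the Poincaré lemma with compact supports, it equals $-\operatorname{div}(\varphi V)$ for some $V\in C_c^\infty(\mathbb R^d;\mathbb R^d)$. Equivalently,

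$$
F(r)=r\cdot V(r)-\operatorname{div}V(r).
$$

Write $r=\sqrt n\,\rho(x)$ and define

$$
f(x)=\chi(x)b(x)W(x)V(r),\qquad z_n=\frac{c_n\sqrt n}{h_n}\sum_{i=1}^dQ_i(-\partial/n)\big[e^{-n\psi^*}f_i\big].
$$

The function $z_n$ is continuous and supported in $\operatorname{supp}\chi$. Integrating by parts against $e^{n\eta(\theta)\cdot x}$ replaces $Q_i(-\partial/n)$ by $Q_i(\eta(\theta))=0$. Thus $E_\theta z_n=0$ for all $\theta$.

It remains to estimate $z_n$. All bounds below are uniform on $\operatorname{supp}\chi$. We have

$$
e^{n\psi^*}(-\partial_l/n)\,e^{-n\psi^*}=\tilde\eta_l-\partial_l/n,\qquad \|f\|_{C^j}=O(n^{j/2}).
$$

Expand $Q_i$ in these operators. Terms with $j\ge2$ derivative factors are $O(n^{-j/2})$. Terms with a single derivative that falls on $\tilde\eta$ are $O(n^{-1})$. Therefore

$$
e^{n\psi^*}Q_i(-\partial/n)\big[e^{-n\psi^*}f_i\big]=q_if_i-\frac1n\sum_l\Gamma_{il}\,\partial_lf_i+O(n^{-1}). \tag{4}
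$$

Since $W$ is symmetric, $\sqrt n\sum_iq_if_i=\chi b\,r\cdot V(r)$.

On the support of $f$ we have $|q|=O(n^{-1/2})$. Since $Dq=\Gamma\nabla^2\psi^*$, it follows that on this support

$$
D\rho\,\Gamma^\top W=W\,Dq\,\Gamma^\top W+O(|q|)=I_d+O(n^{-1/2}).
$$

The chain rule then gives

$$
n^{-1/2}\sum_{i,l}\Gamma_{il}\,\partial_lf_i=\chi b\,\operatorname{tr}\!\big(DV(r)\,D\rho\,\Gamma^\top W\big)+O(n^{-1/2})=\chi b\operatorname{div}V(r)+O(n^{-1/2}).
$$

Summing (4) over $i$ and multiplying by $\sqrt n$, we obtain

$$
z_n=\frac{c_n\,b\,e^{-n\psi^*}}{h_n}\Big(\chi F(r)+O(n^{-1/2})\Big).
$$

By (S), the first factor tends to one uniformly on $\operatorname{supp}\chi$. ∎
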